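\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mk}{\leftrightarrow}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\Plock}{P_{\mathrm{lock}}}
\newcommand{\Ptri}{P_{\mathrm{tri}}}

\begin{document}
\title{Interaction Creates Perfect Privacy: Superactivation and an Exponential Round Law for the Two-Agent Privacy Funnel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two agents hold $n$ correlated records and exchange messages so that each can estimate the other's public data while learning little about the other's private features. For one-shot mechanisms, a null-space condition decides whether any utility is possible at zero leakage rate. This paper shows that interaction overturns that criterion in two ways. First, perfect privacy superactivates: two sources, neither of which yields any utility at zero leakage rate with any number of rounds, yield positive utility in two rounds when held together. Second, perfect privacy can require unbounded interaction. We give a finite source on which every memoryless mechanism leaks a constant fraction of what it conveys, while the least leakage per useful bit with $K$ rounds is $2^{-\Theta(K)}$. On this source $\Theta(n)$ useful bits can be exchanged for $O(1)$ leaked bits in total, and $\Theta(\log n)$ rounds are necessary and sufficient for doing so. The mechanism uses a small initial disclosure to extract oblivious transfers from the data, and spends these to extract more. The lower bounds follow from a new converse, valid at every block length, that interpolates between genies. Adjoining suitable independent attributes to an arbitrary source makes its unbounded-round leakage-distortion region exactly that of a trusted mediator, although these attributes admit no perfectly private message themselves.
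\end{abstract}

\begin{IEEEkeywords}
Perfect privacy, interactive privacy funnel, superactivation, round complexity, oblivious transfer.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{S}{uppose} that two neighboring grid operators hold correlated measurements and that each wants to keep the state of its own area from the other. Suppose also that both have studied their data and found that every informative message about a measurement, however it is randomized, discloses something about the hidden state. Since one of them has to speak first, it is natural to conclude that every useful bit has a price in privacy, and that a longer conversation can at best lower this price to some positive level. We show that the conclusion is false. There are sources on which the agents pay only for starting the conversation.

We work in the model of Moraffah and Sankar \cite{MS}, who asked how the number of rounds affects leakage. Each agent observes an i.i.d.\ sequence of public data that is correlated with a hidden sequence of private data. Messages may depend on whole sequences. Utility is measured record by record, and leakage is the mutual information with the whole private sequence. The agents follow the mechanism, have unlimited computing power, and share no resource other than their data. By \emph{perfect privacy} we mean that the leakage per record, in excess of what an agent already learns from its own data, tends to zero.

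\subsection{Related Work}
The two-agent problem originates in \cite{SKTP}, and its one-way log-loss version is the privacy funnel \cite{Funnel}. For a single release, perfect privacy with positive utility is possible exactly when the channel from public to private data has a nontrivial null space \cite{BY,Calmon,RG}. Otherwise leakage is at least a constant times utility \cite{Calmon}. It is also shown in \cite{Calmon} that a function of many records can be nearly independent of the private data. Such a function does not help to estimate individual records.

For $K$ rounds, \cite[Theorem 1]{MS} states a single-letter region. Read with the factorization that defines the set $\mathcal{P}^A_K$ there, it says that memoryless mechanisms are optimal, which would make the null-space test decisive for every $K$. Single-letter formulas do hold for interactive source coding \cite{Kaspi,MI}. They also hold for secure function computation, where Data \textit{et al.} \cite{DKRP} prove that block coding does not enlarge the set of functions computable in a given number of rounds. Infinitely many rounds can be needed to attain an optimal rate \cite{MI,BGPW}, but in those examples the optimum is positive and is approached by memoryless schemes.

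Superactivation is known for quantum channels \cite{SY,ZW}, and evidence for a classical analogue in key agreement is given in \cite{PA}. We know of no earlier example for the privacy funnel.

Our mechanisms are built from known parts. These are secure multiplication from precomputed correlations \cite{Beaver}, combiners and extractors for such correlations \cite{HIKN,PW,IKOS}, and algebraic-geometric secret sharing \cite{CC}. The threshold $1/2$ that appears below parallels the one for weak oblivious transfer \cite{DKS}. Spending a clean resource to purify a larger amount of it is the idea of entanglement breeding \cite{BDSW}. Our converse draws on Kaspi's choice of auxiliary variables \cite{Kaspi}, the derivative formula behind the area theorem \cite{AKB}, and tensorization of the less noisy order \cite{KM}. A less noisy comparison with a variable that decouples two parties is also central to the recent construction of bound information \cite{PGR}.

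\subsection{Our Contributions}
Section~\ref{sec:model} defines \emph{rigid} sources, those for which the null-space test rules out a private opening message at both agents. On such sources, one-shot mechanisms and memoryless mechanisms with any number of rounds pay a fixed price per useful bit. Section~\ref{sec:converse} gives a single-letter condition under which every $K$-round block mechanism pays at least $C^{-K}$ per useful bit (Theorem~\ref{thm:converse}).

Section~\ref{sec:two} exhibits one source that offers no perfect privacy even with a trusted mediator, yet activates in two rounds every source on which a mediator could succeed (Theorem~\ref{thm:activator}). This gives superactivation, with a threshold that matches the converse. It also shows that the region in \cite[Theorem 1]{MS} is in general only an inner bound.

Section~\ref{sec:breed} contains the main result, Theorem~\ref{thm:main}. It gives a rigid source on which the least leakage rate for utility $\tau$ satisfies
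\[
\tau\, C^{-K}\le L_K(\tau)\le \tau\, 2^{-K/2},\qquad K\ge3,\quad 0<\tau\le18 .
\]
Perfect privacy is thus impossible for each finite $K$ and is attained in the limit. Theorem~\ref{thm:mediator} extends the mechanism to reach the full region of a trusted mediator. Section~\ref{sec:ill} works out an example. All the sources that we construct satisfy $Y_1\mk X_1\mk X_2\mk Y_2$, so that each private feature is a noisy function of its owner's data.

\textit{Notation}: Logarithms are to base $2$. A superscript $\setminus i$ omits the $i$-th entry of a sequence. We write $\mathrm{KL}(r_{S|X}\|P_{S|X}|r)$ for relative entropy averaged over $X\sim r_X$, and $\circ$ for the entrywise product. In the product source $P\otimes Q$, each record consists of independent draws from $P$ and $Q$.

\section{System Model and Block Mechanisms}
\label{sec:model}
A source is a pmf $P$ of $(X_1,Y_1,X_2,Y_2)$ on finite alphabets. We assume that the bipartite graph with edges $\{(x_1,x_2):P(x_1,x_2)>0\}$ is connected, a property that is preserved by products. From $n$ i.i.d.\ records, agent A observes $X_1^n$ and agent B observes $X_2^n$.

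In an $(n,K)$-mechanism the agents alternately send finite-valued messages $U_1,\dots,U_K$, with either agent starting. Each message is drawn according to the sender's public data and the earlier messages. Private coins that persist across rounds give the same class of joint laws. The transcript $U=U^K$ satisfies
\begin{equation}\label{eq:rect}
P(u|x_1^n,y_1^n,x_2^n,y_2^n)=a_u(x_1^n)\,b_u(x_2^n),
\end{equation}
where $a_u$ and $b_u$ collect the factors of the two senders. The \emph{leakage} and \emph{gain} for A's data are
\begin{equation}
\Lambda_1=I(Y_1^n;U|X_2^n),\qquad G_1=\sum_{i=1}^n I(X_{1i};U|X_2^n).
\end{equation}
We define $\Lambda_2,G_2$ symmetrically and put $\Lambda=\Lambda_1+\Lambda_2$ and $G=G_1+G_2$. In the terms of \cite{MS}, the leakage at B is $I(Y_1;X_2)+\Lambda_1/n$, and the least log-loss distortion at B is $H(X_1|X_2)-G_1/n$. Let
\begin{equation}
L_K(\tau)=\inf\{\Lambda/n:\ n\ge1,\ (n,K)\text{-mechanisms with }G\ge n\tau\},\qquad L_\infty(\tau)=\inf_K L_K(\tau).
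\end{equation}
A source is \emph{inert} if there is $\varepsilon>0$ such that $\Lambda\ge\varepsilon G$ for all mechanisms, whatever $n$ and $K$. A \emph{memoryless} mechanism applies a $(1,K)$-mechanism independently to each record.

An \emph{observation} $S$ is the finite-valued output of a channel applied to one record. For a pmf $r$ of $(X_1,X_2)$ supported within the support of $P$, and extended to $S$ through $P_{S|X_1X_2}$, put
\begin{equation}
F_1^S(r)=\mathrm{KL}(r_{S|X_2}\|P_{S|X_2}|r),\qquad F_2^S(r)=\mathrm{KL}(r_{S|X_1}\|P_{S|X_1}|r),\qquad F_j=F_j^{X_j}.
\end{equation}
If $V\mk(X_1,X_2)\mk S$ and $r_V$ is the posterior of $(X_1,X_2)$ given $V$, then
\begin{equation}\label{eq:avg}
I(V;S|X_2)=\E F_1^S(r_V),\qquad I(V;S|X_1)=\E F_2^S(r_V).
\end{equation}
We call $r$ an \emph{A-tilt} if $r(x_1,x_2)=a(x_1)P(x_1,x_2)$, or equivalently $F_2(r)=0$. These are the posteriors that an opening message of A can produce. B-tilts are defined symmetrically. By connectedness, $P$ is the only pmf that is both.

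\begin{defn}
A source is \emph{rigid} if $F_1^{Y_1}(r)>0$ for every A-tilt $r\ne P$, and $F_2^{Y_2}(r)>0$ for every B-tilt $r\ne P$. It is \emph{sealed} if, for each $x_2$, the pmfs $P_{Y_1|x_1,x_2}$ with $P(x_1,x_2)>0$ are linearly independent, and the same holds with the agents exchanged.
\end{defn}

Both are null-space conditions. Rigidity excludes a perfectly private message from a sender who does not know the receiver's data. Being sealed excludes one from a trusted mediator, who sees $(X_1,X_2)$ and speaks to each agent separately.

\begin{prop}\label{prop:basic}
\begin{enumerate}
\item Sealed sources are inert, and products of sealed sources are sealed.
\item For a rigid source there is $\varepsilon>0$ such that $\Lambda\ge\varepsilon G$ for every one-round mechanism of any block length, and for every memoryless mechanism with any number of rounds.
\item Products of rigid sources are rigid. For a rigid source, $\Lambda=0$ implies $G=0$ for all $n$ and $K$.
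\end{enumerate}
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:basic}.
\end{IEEEproof}

Part 2 also covers the one-shot setting, in which the agents speak once and simultaneously, since it applies to each message separately. By part 3, a useful conversation about a rigid source must leak something. The question is whether this leakage must grow in proportion to the gain.

\section{When Are Finitely Many Rounds Not Enough?}
\label{sec:converse}
Call an observation $W$ a \emph{separator} if $X_1\mk W\mk X_2$. The next condition says that B, if it were told $Y_1$, could form a separator that is more informative about A's data than about its own, and conversely.

\begin{defn}\label{def:exposed}
Let $1/2<s<1$. A source is \emph{$s$-exposed} if there are constants $\eta<s<\lambda$ and a separator $W_1$, generated from $(X_2,Y_1)$, such that
\begin{align}
F_1^{W_1}(r)&\ge\lambda F_1(r)\quad\text{for all A-tilts }r,\label{eq:lam}\\
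F_2^{W_1}(r)&\le\eta F_2(r)\quad\text{for all }r,\label{eq:eta}
\end{align}
and there is a separator $W_2$, generated from $(X_1,Y_2)$, that satisfies the symmetric conditions.
\end{defn}

An exposed source is rigid, since $F_j^{Y_j}\ge F_j^{W_j}$ by data processing.

\begin{thm}\label{thm:converse}
Let $P$ be a product of finitely many $s$-exposed sources. There is a constant $C$ such that every $(n,K)$-mechanism satisfies
\[
\Lambda\ge C^{-K}G .
\]
If, in addition, every factor satisfies $F_2^{W_2}(r)\ge sF_2(r)$ for all $r$, then $P$ is inert.
\end{thm}

We need two lemmas. The first says that A can evade \eqref{eq:lam} only to the extent that it has learned about $X_2$.

\begin{lm}\label{lm:robust}
If \eqref{eq:lam} holds and $s<\lambda$, there is $\kappa$ such that $F_1^{W_1}(r)\ge sF_1(r)-\kappa F_2(r)$ for all $r$.
\end{lm}
\begin{IEEEproof}
See Appendix~\ref{app:robust}.
\end{IEEEproof}

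Suppose that $P$ has $k$ factors. We split the $n$ records into $kn$ independent \emph{cells}, one for each factor of each record. In the rest of this section $i$ indexes cells, and boldface denotes sequences over cells.

\begin{lm}\label{lm:sep}
Let $Z_i$ be a separator of cell $i$ for every $i$, and let $V_i=(U,\bZ^{\setminus i})$. For every observation $S_i$ of cell $i$,
\[
I(U;S_i|\bX_2,\bZ^{\setminus i})=I(V_i;S_i|X_{2i}),
\]
and likewise with $\bX_1$ and $X_{1i}$ in place of $\bX_2$ and $X_{2i}$.
\end{lm}
\begin{IEEEproof}
Since cells are independent, the left side equals $I(V_i,\bX_2^{\setminus i};S_i|X_{2i})$. By \eqref{eq:rect} and separation, the joint pmf of $(S_i,X_{1i},\bX_2,\bZ^{\setminus i},U)$ is
\[
\Big[P(s_i,x_{1i},x_{2i})\sum_{\mathbf{x}_1^{\setminus i}}P(\mathbf{x}_1^{\setminus i}|\mathbf{z}^{\setminus i})\,a_u(\mathbf{x}_1)\Big]\Big[P(\mathbf{x}_2^{\setminus i},\mathbf{z}^{\setminus i})\,b_u(\mathbf{x}_2)\Big].
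\]
Hence $S_i\mk(V_i,X_{2i})\mk\bX_2^{\setminus i}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:converse}]
Choose $\eta\in[1-s,s)$ and $\kappa\ge1$ so that \eqref{eq:eta} and Lemma~\ref{lm:robust} hold for all factors and both agents. Whenever an observation is chosen at random from two, the choice is independent of everything else and is included in the output. Let $E_1$ be $X_1$ with probability $s$ and $X_2$ otherwise. Let $E_2$ be $X_2$ with probability $s$ and $X_1$ otherwise. Both are separators. Put
\[
\Phi=I(U;\mathbf{E}_1|\bX_2),\qquad \Psi=I(U;\mathbf{E}_2|\bX_1),\qquad \mu=\frac{\kappa}{s-\eta}\ge1 .
\]
The first two steps prove that
\begin{equation}\label{eq:cross}
\Phi\le\Lambda_1+\mu\Psi,\qquad \Psi\le\Lambda_2+\mu\Phi .
\end{equation}

\textit{Step 1: interpolation.} For $\theta\in[0,1]$, let $Z_i$ be $W_{1i}$ with probability $\theta$ and $E_{1i}$ otherwise. This is a separator. Let $\phi(\theta)=I(U;\bZ|\bX_2)$. Then $\phi(0)=\Phi$, and $\phi(1)\le\Lambda_1$ by data processing. The mutual information is affine in the mixing probability of each single cell. With $V_i$ as in Lemma~\ref{lm:sep}, it follows that
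\begin{align}
\phi'(\theta)&=\sum_i\big[I(U;W_{1i}|\bX_2,\bZ^{\setminus i})-I(U;E_{1i}|\bX_2,\bZ^{\setminus i})\big]\notag\\
&=\sum_i\big[I(V_i;W_{1i}|X_{2i})-sI(V_i;X_{1i}|X_{2i})\big]\label{eq:d1}\\
&\ge-\kappa\sum_i I(V_i;X_{2i}|X_{1i})=:-\kappa\,\delta(\theta),\label{eq:d2}
\end{align}
where \eqref{eq:d1} uses Lemma~\ref{lm:sep}, and \eqref{eq:d2} uses Lemma~\ref{lm:robust} and \eqref{eq:avg}. Thus $\Phi\le\Lambda_1+\kappa\int_0^1\delta(\theta)\,d\theta$.

\textit{Step 2: a bound on $\delta(\theta)$.} Both $W_1$ and $E_1$ satisfy \eqref{eq:eta}, the latter because $1-s\le\eta$. Hence $Z_i$ satisfies it too. Let $E'_i$ be $X_{2i}$ with probability $\epsilon=(s-\eta)/(1-\eta)$ and an erasure otherwise. If $V$ depends on cell $i$ only through $(X_{1i},X_{2i})$, then
\[
I(V;Z_i,E_i'|X_{1i})\le\big(\epsilon+(1-\epsilon)\eta\big)I(V;X_{2i}|X_{1i})=I(V;E_{2i}|X_{1i}).
\]
In $I(U;\bZ,\mathbf{E}'|\bX_1)$, replace $(Z_i,E'_i)$ by $E_{2i}$ one cell at a time. No replacement decreases the mutual information, as is seen by letting $V$ consist of $U$, $\bX_1^{\setminus i}$ and the current observations of the other cells. Therefore
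\begin{align}
\Psi&\ge I(U;\mathbf{E}'|\bX_1,\bZ)\ge\epsilon\sum_iI(U;X_{2i}|\bX_1,\bZ)\label{eq:d3}\\
&=\epsilon\sum_i\big[I(V_i;X_{2i}|X_{1i})-I(V_i;Z_i|X_{1i})\big]\label{eq:d4}\\
&\ge\epsilon(1-\eta)\,\delta(\theta)=(s-\eta)\,\delta(\theta),\notag
\end{align}
where \eqref{eq:d3} uses the independence of the $E_i'$ given $(\bX_1,\bZ)$, and \eqref{eq:d4} uses the chain rule and Lemma~\ref{lm:sep}. This proves the first inequality in \eqref{eq:cross}. The second is symmetric.

\textit{Step 3: induction on rounds.} Let $\Phi_t,\Psi_t$ be the values of $\Phi,\Psi$ for the prefix $U^t$. A prefix leaks no more than $U$, so \eqref{eq:cross} holds for $\Phi_t,\Psi_t$. If A speaks in round $t$, then $\Psi_t=\Psi_{t-1}$, and hence $\Phi_t\le\Lambda+\mu\Psi_{t-1}$. The case in which B speaks is symmetric. Starting from $\Phi_0=\Psi_0=0$, we obtain $\max(\Phi,\Psi)\le(1+\mu)^K\Lambda$.

The sequence $\mathbf{E}_1$ reveals all of A's data in a given record with probability $s^k$, and records are independent given $\bX_2$. Hence $\Phi\ge s^kG_1$, and likewise $\Psi\ge s^kG_2$. We conclude that $G\le2s^{-k}(1+\mu)^K\Lambda$.

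Under the additional hypothesis, Step 1 for agent B holds with $\kappa=0$ and gives $\Psi\le\Lambda_2$. Then $\Phi\le\Lambda_1+\mu\Lambda_2$, and the bound does not depend on $K$.
\end{IEEEproof}

\section{Activation in Two Rounds}
\label{sec:two}
\subsection{Extraction and Delivery}
A \emph{triple} over a finite field $\F$ consists of $(\alpha_1,\beta_1)$ at A and $(\alpha_2,\beta_2)$ at B with $\beta_1+\beta_2=\alpha_1\alpha_2$. A uniformly random triple is an arithmetic form of oblivious transfer. Our triples will be part of the data, and the private features will reveal some of them.

A \emph{$(\nu,t,k)$-code} is a subspace $\mathcal{C}\subseteq\F^\nu$ together with a linear map $\pi:\F^\nu\to\F^k$ such that
\begin{enumerate}
\item $\pi(w\circ w')=\pi(w)\circ\pi(w')$ for all $w,w'\in\mathcal{C}$;
\item if $w$ is uniform on $\mathcal{C}$ and $\mathcal{J}$ is a set of at most $t$ positions, then $(w_{\mathcal{J}},\pi(w))$ is uniform.
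\end{enumerate}

\textit{Extraction step.} The agents hold $\nu$ triples, written as vectors. Agent $j$ draws $w_j$ uniformly from $\mathcal{C}$ and sends $\sigma_j=\alpha_j-w_j$. They set
\[
\hat\alpha_j=\pi(w_j),\qquad\hat\beta_1=\pi(\beta_1-\alpha_1\circ\sigma_2),\qquad\hat\beta_2=\pi(\beta_2-\sigma_1\circ w_2).
\]
Then $\hat\beta_1+\hat\beta_2=\pi(w_1\circ w_2)=\hat\alpha_1\circ\hat\alpha_2$, so they hold $k$ \emph{extracted} triples.

\textit{Delivery step.} The sender A has $M\in\F$ and the receiver B has $g\in\{0,1\}$. Using one extracted triple, B sends the request $e_2=g-\hat\alpha_2$. Then A replies with $e_1=M-\hat\alpha_1$ and $z=Me_2+\hat\beta_1$, and B computes
\begin{equation}\label{eq:deliver}
z+e_1\hat\alpha_2+\hat\beta_2=gM .
\end{equation}
The roles may be reversed. Since $\hat\alpha_2$ does not depend on $\sigma_1$, the request can be sent together with $\sigma_2$.

We use mechanisms made of extraction steps, delivery steps and symbols sent in the clear, with no extracted triple used twice. Each input $M$ is sampled by its sender from its own public data. The schedule of steps, the bits $g$ and the clear symbols are functions of the public data and, for clear symbols, of the sender's samples. Let $O$ consist of the schedule, A's clear symbols and the products $gM$ delivered to B.

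\begin{lm}\label{lm:sim}
In such a mechanism, let $\Omega$ be a function of the records and of A's samples that determines $X_2^n$, $Y_1^n$, $O$ and all of A's inputs to delivery steps. Suppose that, given $\Omega$, each vector $\alpha_1$ entering an extraction step is fixed on at most $t$ positions, and that all other entries of these vectors are independent and uniform. Then
\[
\Lambda_1\le I(Y_1^n;O|X_2^n).
\]
The symmetric statement holds for $\Lambda_2$.
\end{lm}
\begin{IEEEproof}
Condition on $\Omega$ and on B's coins, which are independent of the records and of A's coins. In an extraction step with fixed positions $\mathcal{J}$, property 2 makes $((\sigma_1)_{\mathcal{J}},\hat\alpha_1)$ uniform. The other entries of $\sigma_1$ are masked by uniform entries of $\alpha_1$. So the pairs $(\sigma_1,\hat\alpha_1)$ of all steps are independent and uniform.

In each delivery step, whether as sender or as receiver, A sends its input minus a fresh entry of some $\hat\alpha_1$. The list $\xi$ of these symbols and of all the $\sigma_1$ is therefore uniform, with a length determined by $O$. The rest of $U$ can be computed in order from $X_2^n$, B's coins, $O$ and $\xi$, using \eqref{eq:deliver} to obtain each $z$. Hence $U\mk(X_2^n,O)\mk Y_1^n$.
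\end{IEEEproof}

\subsection{A Universal Activator}
In the source $\Ptri(\F,q)$, the public data $X_j=(\alpha_j,\beta_j)$ form a uniformly random triple. Independently for the two agents, $Y_j$ equals $X_j$ with probability $q\in(0,1)$ and is erased otherwise. This source is sealed, and hence inert.

\begin{thm}\label{thm:activator}
For every $q<1/2$ there is a finite field $\F$ such that, for every source $Q$, the following are equivalent.
\begin{enumerate}
\item $Q$ is not sealed.
\item $Q\otimes\Ptri(\F,q)$ has $L_2(\tau)=0$ for some $\tau>0$.
\item $Q\otimes\Ptri(\F,q)$ is not inert.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Statement 2 implies 3 by definition, and 3 implies 1 by Proposition~\ref{prop:basic}. To show that 1 implies 2, let $\gamma=(1/2-q)/5$. Appendix~\ref{app:codes} gives a field, depending only on $q$, over which there are $(n,t,k)$-codes with $t=\lfloor(q+\gamma)n\rfloor$ and $k=\lfloor\gamma n\rfloor$ for infinitely many $n$.

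By symmetry we may assume that $\sum_{x_1}d(x_1)Q_{Y_1|x_1,x_2^*}=0$ for some $x_2^*$ and some nonzero $d$ on the support of $Q_{X_1|x_2^*}$. Summing over $y_1$ gives $\sum d(x_1)=0$. Let $M$ be a bit with
\[
\Pr\{M=1|x_1\}=\tfrac12+\epsilon\, d(x_1)/Q(x_1|x_2^*)
\]
on that support and $1/2$ elsewhere, for a small $\epsilon>0$. Given $X_2=x_2^*$, this bit is independent of $Y_1$ but not of $X_1$. With $g=1\{X_2=x_2^*\}$, we get $I(Y_1;gM|X_2)=0$ and $\tau_0:=I(X_1;gM|X_2)>0$.

The agents run one extraction step on their $n$ triples and deliver $g_iM_i$ for the $Q$-parts of the first $k$ records. This takes one message from B and one from A, and it gives $G\ge k\tau_0$.

The set $\mathcal{J}$ of triples revealed by $Y_1^n$ is independent of $(U,X_2^n)$, so $\Lambda_1=I(Y_1^n;U|X_2^n,\mathcal{J})$. For a fixed $\mathcal{J}$ with $|\mathcal{J}|\le t$, apply Lemma~\ref{lm:sim} with $\Omega=(X_2^n,Y_1^n,M^k)$. The conditional leakage is zero. By Hoeffding's inequality, $\Pr\{|\mathcal{J}|>t\}\le e^{-2\gamma^2n}$, and so $\Lambda_1=O(ne^{-2\gamma^2n})$. The same bound holds for $\Lambda_2$, since nothing is delivered to A. Hence $L_2(\tau)=0$ for $\tau<\gamma\tau_0$.
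\end{IEEEproof}

\subsection{Superactivation}
Let $c\in\F_5$ and the column vectors $R,f,v\in\F_5^2$ be independent and uniform. The source $\Plock$ is
\begin{equation}
X_1=(c,R),\qquad X_2=(f,f^{\top}R),\qquad Y_1=(v,R+vc),\qquad Y_2=X_2 .
\end{equation}
When $f=0$, the symbol $c$ is independent of $Y_1$, so the source is not sealed. However, A does not know when $f=0$, and B cannot say so without leaking $Y_2$.

\begin{lm}\label{lm:lock}
$\Plock$ is $s$-exposed for $1/2<s<48/65$, with $W_2=X_2$.
\end{lm}
\begin{IEEEproof}
See Appendix~\ref{app:exposed}.
\end{IEEEproof}

\begin{cor}\label{cor:super}
The sources $\Plock$ and $\Ptri(\F,q)$ are both inert. For $q<1/2$ and $\F$ as in Theorem~\ref{thm:activator}, their product has $L_2(\tau)=0$ for some $\tau>0$. For $q>1/2$, their product is inert for every $\F$.
\end{cor}
\begin{IEEEproof}
$\Plock$ is inert by Lemma~\ref{lm:lock} and the last part of Theorem~\ref{thm:converse}. The case $q<1/2$ follows from Theorem~\ref{thm:activator}. For $\Ptri$, let $W_1=(1,X_1)$ when $Y_1$ is not erased and $W_1=(2,X_2)$ otherwise, and define $W_2$ symmetrically. Then $F_1^{W_1}=qF_1$ and $F_2^{W_1}=(1-q)F_2$ identically, and symmetrically for $W_2$. If $q>1/2$, the last part of Theorem~\ref{thm:converse} applies to the product with any $s\in(1/2,\min(q,48/65))$.
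\end{IEEEproof}

\begin{rem}
The product in Corollary~\ref{cor:super} is rigid, so memoryless mechanisms on it have $\Lambda\ge\varepsilon G$. The region of \cite[Theorem 1]{MS} can therefore be strictly smaller than the operational region, already for $K=2$. The converse given there transfers the Markov structure of the block messages to their single-letter counterparts, and that step does not hold in general. The corollary also shows that the tradeoff is not additive over independent attributes of a record.
\end{rem}

\section{Activation by Unbounded Interaction}
\label{sec:breed}
Theorem~\ref{thm:converse} allows the price of a useful bit to fall by a constant factor in every round. We now show that this happens.

\subsection{The Source}
Each record of our source contains many triples. In most records the private features reveal too much for these to be used. In a few \emph{open} records extraction is possible, but finding out privately whether a record is open costs one triple.

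Work over $\F_5$ and fix $m\ge1$. For $j=1,2$, let $f_j\in\F_5^2$, $\alpha_j\in\F_5^{m\times3}$ and $R_j\in\F_5^{2\times(2+3m)}$. Let these and $\beta_1\in\F_5^{m\times3}$ be independent and uniform, and put $\beta_2=\alpha_1\circ\alpha_2-\beta_1$. Let $c_j$ be the row vector that lists the $2+3m$ entries of $(f_j,\alpha_j)$. The source $P_m$ has public data
\begin{equation}
X_1=(f_1,\alpha_1,\beta_1,R_1,f_1^{\top}R_2),\qquad X_2=(f_2,\alpha_2,\beta_2,R_2,f_2^{\top}R_1).
\end{equation}
The private feature of A is
\begin{equation}
Y_1=\big(v,\ R_1+vc_1,\ \ell,\ J,\ \text{column $J$ of $\alpha_1$ and of $\beta_1$}\big).
\end{equation}
Here $v\in\F_5^2$ and $J\in\{1,2,3\}$ are fresh and uniform, and $\ell$ is uniform among the one-dimensional subspaces of $\F_5^2$ that contain $f_1$. The feature $Y_2$ is generated from $X_2$ in the same way, with independent randomness.

Let $g_j=1\{f_j=0\}$ and $o=g_1g_2$. A record is \emph{open} if $o=1$, which has probability $1/625$.

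\begin{lm}\label{lm:exposed}
For every $m$, the source $P_m$ is $0.7$-exposed.
\end{lm}
\begin{IEEEproof}
See Appendix~\ref{app:exposed}.
\end{IEEEproof}

\begin{lm}\label{lm:open}
We have $I(Y_1;o|X_2)=0$. In an open record, given $(X_2,Y_1,f_1)$, the entries of $\alpha_1$ outside column $J$ are independent and uniform. The symmetric statements also hold.
\end{lm}
\begin{IEEEproof}
If $f_2\ne0$, then $o=0$. So fix a value of $X_2$ with $f_2=0$. Then $f_1,\alpha_1,R_1$ are independent and uniform, and $\beta_1=\alpha_1\circ\alpha_2-\beta_2$. The matrix $R_1+vc_1$ is uniform and independent of $(v,\ell,J,f_1,\alpha_1)$. Hence $Y_1$ reveals only column $J$ of $\alpha_1$, and it depends on $f_1$ only through $\ell$. Finally, $\ell$ is uniform on the six one-dimensional subspaces both given $f_1=0$ and given $f_1\ne0$.
\end{IEEEproof}

\subsection{The Exponential Round Law}
\begin{thm}\label{thm:main}
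The source $P_{2500}$ is rigid and has the following properties.
\begin{enumerate}
\item There is $C$ such that every $(n,K)$-mechanism has $\Lambda\ge C^{-K}G$.
\item For all $n,T\ge1$, there is an $(n,2T+1)$-mechanism with
\[
G\ge18n,\qquad\Lambda_1\le\frac{n}{2^T-1}+20001,\qquad\Lambda_2=0 .
\]
\end{enumerate}
Consequently, for $K\ge3$ and $0<\tau\le18$,
\begin{equation}\label{eq:law}
\tau\,C^{-K}\le L_K(\tau)\le\tau\,2^{-K/2},\qquad L_\infty(\tau)=0 .
\end{equation}
\end{thm}
\begin{IEEEproof}
Rigidity and part 1 follow from Lemma~\ref{lm:exposed} and Theorem~\ref{thm:converse}. We prove part 2.

\textit{The code.} Let $\mathcal{C}\subset\F_5^3$ consist of the values at $1,2,3$ of polynomials of degree at most one, and let $\pi(h)=3h_1-3h_2+h_3$. The map $\pi$ returns the value at $0$ of any polynomial of degree at most two, so this is a $(3,1,1)$-code. One extraction step on each row of an open record yields $2500$ extracted triples.

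\textit{The mechanism.} Let $n_1=\lceil n/(2^T-1)\rceil$ and $n_t=2^{t-1}n_1$. Fill batches $t=1,\dots,T$ in order with $n_t$ records each, until the records run out. Call batch $t+1$ \emph{funded} if batch $t$ contains at least $n_t/1250$ open records. In that case batch $t$ yields at least $2n_t$ triples, which is one for each record of batch $t+1$. Batch $1$ is not funded. For $t=1,\dots,T$ the agents proceed as follows.
\begin{itemize}
\item \textit{Round $2t-1$.} If $t>1$, A sends its extraction messages for the open records of batch $t-1$. If batch $t$ is funded, A answers B's request for each record $i$ of that batch, with input $M=g_{1i}$. Otherwise A sends these bits $g_{1i}$ in the clear.
\item \textit{Round $2t$.} B now knows $o_i=g_{1i}g_{2i}$ for each record of batch $t$. It announces these bits and sends its extraction messages for the open records. If $t<T$ and batch $t+1$ is funded, B uses the new triples to send a request with $g=g_{2i}$ for each record $i$ of batch $t+1$.
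\end{itemize}
In round $2T+1$, A sends its extraction messages for the open records of batch $T$.

\textit{Gain.} For each open record, the transcript reveals the coset of $\mathcal{C}$ that contains each row of $\alpha_1$. Given $X_2^n$ and the event that the record is open, these $2500$ cosets are independent and uniform over five values. Hence $G_1\ge n(2500/625)\log5>9n$. The same holds for $G_2$.

\textit{Leakage.} The schedule is a function of $o^n$. By Lemma~\ref{lm:open}, Lemma~\ref{lm:sim} applies with $\Omega=(X_2^n,Y_1^n,f_1^n)$. The variable $O$ is a function of $o^n$ and A's clear bits, and $o^n$ determines which bits are sent in the clear. Since $I(Y_1^n;o^n|X_2^n)=0$, the chain rule bounds $\Lambda_1$ by the expected number of clear bits. B sends only $o^n$ in the clear, and nothing is delivered to A. So the symmetric argument gives $\Lambda_2\le I(Y_2^n;o^n|X_1^n)=0$.

If batch $t+1$ is nonempty, then batch $t$ is full, and its number of open records is binomial with mean $n_t/625$. By the Chernoff bound, this number falls below half its mean with probability at most $e^{-n_t/5000}$. Therefore
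\[
\Lambda_1\le n_1+\sum_{t}2n_te^{-n_t/5000}\le n_1+4\sum_t\int_{n_t/2}^{n_t}e^{-x/5000}\,dx\le n_1+20000,
\]
because the intervals of integration do not overlap. This proves part 2.

For \eqref{eq:law}, take $T=\lfloor(K-1)/2\rfloor$, so that $2^T-1\ge2^{K/2}/4$. Run the mechanism on $\lceil\tau n/18\rceil$ of the records and let $n\to\infty$.
\end{IEEEproof}

\begin{rem}
With $T=\lceil\log(n+1)\rceil$, the agents gain $18n$ bits and leak at most $20002$ bits in total, for every $n$. By part 1, linear gain with bounded leakage needs $\Omega(\log n)$ rounds. By Proposition~\ref{prop:basic}, the total leakage cannot be zero, and every memoryless mechanism with this gain leaks $\Omega(n)$ bits.
\end{rem}

\subsection{Reaching the Region of a Trusted Mediator}
Let $Q$ be any source, with distortion measures $d_1,d_2$ on finite reconstruction alphabets. The least leakage of $Y_1$ that a trusted mediator can achieve is
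\[
L_1^{\mathrm{med}}(D_1)=\min\big\{I(Y_1;\hat X_1|X_2):\ Q_{\hat X_1|X_1X_2}\text{ with }\E d_1(X_1,\hat X_1)\le D_1\big\},
\]
and $L_2^{\mathrm{med}}$ is defined symmetrically. On $Q\otimes P_m$, we measure distortion on the $Q$-part and leakage on all private features.

\begin{thm}\label{thm:mediator}
There is $m$, depending only on the alphabet sizes, such that the following holds on $Q\otimes P_m$ for every feasible $(D_1,D_2)$. Every mechanism that meets $(D_1,D_2)$ has $\Lambda_j\ge nL_j^{\mathrm{med}}(D_j)$ for $j=1,2$. For all $n$ and $T$, some $(n,2T+4)$-mechanism meets $(D_1,D_2)$ with
\[
\Lambda_j\le nL_j^{\mathrm{med}}(D_j)+\frac{n}{2^T-1}+O(1),\qquad j=1,2,
\]
where the constant depends only on the alphabet sizes.
\end{thm}
\begin{IEEEproof}
By the independence of records and factors, $\Lambda_1\ge\sum_iI(Y_{1i};\hat X_{1i}|X_{2i})$, where the variables on the right belong to the $Q$-part. Averaging the $n$ kernels from $(X_{1i},X_{2i})$ to $\hat X_{1i}$ and using convexity gives the lower bound.

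For achievability, fix optimal kernels. For each record $i$ and each letter $x\in\mathcal{X}_2$, A samples a reconstruction from $Q_{\hat X_1|X_1X_2}(\cdot|X_{1i},x)$ and writes it as a fixed-length string over $\F_5$. This string is delivered symbol by symbol with $g=1\{X_{2i}=x\}$. Thus B obtains $\hat X_{1i}$ with exactly the required law, and all other products are zero. The other direction is symmetric. Let $\rho$ be the number of deliveries per record in both directions together.

Take $m=2500+1250\rho$. Run the mechanism of Theorem~\ref{thm:main}, extracting from all rows of the open records but using only the first $2500$ rows to fund later batches. Except with probability $e^{-n/5000}$, at least $n/1250$ records are open, and the other rows then supply the $\rho n$ triples needed. Three more rounds complete the deliveries. In the exceptional case the samples are sent in the clear, which adds at most $\rho n e^{-n/5000}\log5=O(1)$ bits. Lemma~\ref{lm:sim} applies as before, with the $Q$-data and the sender's samples added to $\Omega$. The delivered reconstructions add $nL_j^{\mathrm{med}}(D_j)$ to the bound on $\Lambda_j$.
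\end{IEEEproof}

\section{Illustration of Results}
\label{sec:ill}
Take $Q=\Plock$, and use the erasure distortion of the example in \cite{MS}. Agent B must output either $c$ or an erasure, $D$ is the erasure probability, and A has no demand.

A mediator can reveal $c$ at no cost when $f=0$, which has probability $1/25$. When $f\ne0$, the pair $(X_2,Y_1)$ determines $X_1$ whenever $f^\top v\ne0$, which has probability $4/5$. Revealing $c$ with probability $p$ then leaks at least $\frac45p\log5$ bits. Independent erasures achieve this value, because $R+vc$ is independent of $c$ given $X_2$ when $f^\top v=0$. By Theorem~\ref{thm:mediator}, for $m$ large enough the least leakage rate on $\Plock\otimes P_m$ with unlimited rounds is exactly
\[
\frac45\Big(\frac{24}{25}-D\Big)^{+}\log5 .
\]
On the other hand, distortion $D$ forces $G\ge n(1-D)\log5$, and both factors are $0.7$-exposed. So for each fixed $D\in[24/25,1)$, the least $K$-round leakage rate is $2^{-\Theta(K)}$.

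Table~\ref{tab:sum} collects the three behaviors found in this paper. All the sources listed are rigid, so the null-space test does not distinguish them.

\begin{table}[h]
\caption{Least leakage rate for a small gain $\tau>0$}
\label{tab:sum}
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Source & One-shot or memoryless & $K\ge3$ rounds & $K\to\infty$\\\hline
$\Plock\otimes\Ptri$, $q>1/2$ & $\Theta(\tau)$ & $\Theta(\tau)$ & $\Theta(\tau)$\\\hline
$\Plock\otimes\Ptri$, $q<1/2$, $\F$ as in Theorem~\ref{thm:activator} & $\Theta(\tau)$ & $0$ & $0$\\\hline
$P_{2500}$ & $\Theta(\tau)$ & $\tau\,2^{-\Theta(K)}$ & $0$\\\hline
\end{tabular}
\end{table}

\section{Conclusion}
Interaction can decide whether useful sharing at zero leakage rate is possible at all. The null-space test settles this question for one-shot and memoryless mechanisms, but not for interactive block mechanisms, which can use the data as a cryptographic resource. Two inert sources can activate each other, and there are sources on which the price of a useful bit is positive for every finite number of rounds and tends to zero exponentially.

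Our sources are designed for these purposes, and some have very large alphabets. We have not determined the base of the exponential in \eqref{eq:law}, nor characterized the inert sources. It also remains open whether activation occurs on an open set of rigid sources.

\appendices
\section{Proof of Proposition~\ref{prop:basic}}
\label{app:basic}
With $V_i=(U,X_2^{\setminus i})$, the independence of records gives
\begin{equation}\label{eq:perletter}
\Lambda_1\ge\sum_iI(V_i;Y_{1i}|X_{2i}),\qquad G_1=\sum_iI(V_i;X_{1i}|X_{2i}).
\end{equation}
We use two facts. Relative entropy is at least a constant times squared distance, by Pinsker's inequality. Relative entropy from a fixed pmf is at most a constant times squared distance, for pmfs supported within its support.

\textit{Part 1.} For a sealed source, the linear map $r_{X_1|x_2}\mapsto r_{Y_1|x_2}$ is injective for each $x_2$. Hence $F_1^{Y_1}\ge\varepsilon F_1$ for all $r$, and \eqref{eq:perletter} gives $\Lambda_1\ge\varepsilon G_1$. The same holds for the other agent. Tensor products of linearly independent families are linearly independent, so products of sealed sources are sealed.

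\textit{Part 2.} By rigidity, the linear map $r\mapsto r_{X_2Y_1}-r_{X_2}P_{Y_1|X_2}$ is injective on the span of the differences $r-P$ with $r$ an A-tilt. Since $F_1(r)\le\mathrm{KL}(r\|P)$, there is $\lambda_0>0$ such that $F_1^{Y_1}\ge\lambda_0F_1$ on A-tilts. We choose $\lambda_0$ to serve for B-tilts as well. If only A speaks, the posteriors of the $V_i$ are A-tilts and $G_2=0$. So \eqref{eq:perletter} proves the one-round claim.

Now let $n=1$ and let $K$ be arbitrary. After any prefix of the transcript, the posterior is $r\propto a(x_1)b(x_2)P(x_1,x_2)$. Call a factor \emph{flat} if its maximum is at most twice its minimum, and let $\tilde r\propto aP$. The pmfs $r$ and $\tilde r$ have the same conditionals given $x_2$, and the ratio of their $X_2$-marginals is $b/\E_{\tilde r}b$. If $b$ is flat, it follows that
\begin{equation}\label{eq:flat}
F_1^{Y_1}(r)\ge\tfrac12\lambda_0F_1(r),\qquad F_1^{Y_1}(r)\ge\tfrac12F_1^{Y_1}(\tilde r).
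\end{equation}
Stop the transcript as soon as a factor ceases to be flat, and let $\mathcal{E}$ be the event that this occurs. Only one factor changes in each round. If it is $a$ that ceases to be flat, then $b$ is still flat and $\tilde r$ lies in a fixed compact set of A-tilts that excludes $P$. By rigidity and \eqref{eq:flat}, $F_1^{Y_1}(r)$ is then at least a constant $\lambda_1>0$. The other case is symmetric. The stopped transcript is a function of $U$, so
\[
\Lambda\ge\tfrac12\lambda_0\,\E\big[(F_1+F_2)(r_U)\,1_{\mathcal{E}^c}\big]+\lambda_1\Pr(\mathcal{E}).
\]
Since $G=\E(F_1+F_2)(r_U)$ and $F_1+F_2$ is bounded, the claim follows.

\textit{Part 3.} Rigidity for agent A says that a real function $a(x_1)$ is constant whenever $\E[a(X_1)|X_2,Y_1]$ depends only on $X_2$. Let $a(x_1,x_1')$ have the latter property for a product $P\otimes P'$ of rigid sources. For each $(x_2',y_1')$, the function $x_1\mapsto\E[a(x_1,X_1')|x_2',y_1']$ has the property for $P$ and is therefore constant. So each difference $a(x_1,\cdot)-a(\bar x_1,\cdot)$ has zero conditional expectation given $(X_2',Y_1')$. By rigidity of $P'$ it is constant, and hence zero. Thus $a$ depends only on $x_1'$, and it is constant by rigidity of $P'$. The last assertion follows by applying part 2 to a single record of $P^{\otimes n}$.

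\section{Proof of Lemma~\ref{lm:robust}}
\label{app:robust}
Suppose not. Then there are pmfs $r_k\ne P$ with
\begin{equation}\label{eq:bad}
F_1^{W_1}(r_k)+kF_2(r_k)<sF_1(r_k),\qquad k=1,2,\dots
\end{equation}
Pass to a subsequence with $r_k\to r$. The three functionals are continuous and bounded, so $F_2(r)=0$ and $r$ is an A-tilt. Then \eqref{eq:lam} gives $\lambda F_1(r)\le sF_1(r)$. Hence $F_1(r)=0$ and $r=P$.

Pass to a further subsequence with $(r_k-P)/\|r_k-P\|\to h$, where $\|h\|=1$ and $\sum h=0$. Each functional $F$ is nonnegative, smooth near $P$ and zero at $P$. So $F(r_k)/\|r_k-P\|^2$ tends to its quadratic Taylor term $\ddot F(h)$. Up to a positive constant,
\[
\ddot F_1(h)=\E\,\mathrm{Var}(h/P\,|X_2),\qquad\ddot F_2(h)=\E\,\mathrm{Var}(h/P\,|X_1).
\]
From \eqref{eq:bad} we get $\ddot F_2(h)=0$ and $\ddot F_1^{W_1}(h)\le s\ddot F_1(h)$. The first relation says that $h/P$ is a function of $x_1$. So $P+\epsilon h$ is an A-tilt for small $\epsilon$, and \eqref{eq:lam} gives $\ddot F_1^{W_1}(h)\ge\lambda\ddot F_1(h)$. Hence $\ddot F_1(h)=0$, and $h/P$ is also a function of $x_2$. By connectedness it is constant, so $h=0$. This is a contradiction.

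\section{Proofs of Lemmas~\ref{lm:lock} and~\ref{lm:exposed}}
\label{app:exposed}
We use Shearer's inequality in the following form. If $P$ is a product pmf and $\mathcal{S}$ is an independent random set that contains each coordinate with probability at most $\eta$, then
\begin{equation}\label{eq:shearer}
\E\,\mathrm{KL}(r_{\mathcal{S}}\|P_{\mathcal{S}})\le\eta\,\mathrm{KL}(r\|P).
\end{equation}
To see this, expand both sides by the chain rule. By convexity, conditioning a term on more of the earlier coordinates can only increase it.

We treat $P_m$ first, and by symmetry only $W_1$. The support of $P_m$ is connected: every letter is within two steps of a letter with $f_j=0$, and among such letters the only constraints are those of the triples, whose graph is connected.

\textit{The separator.} If $f_2^\top v\ne0$, then $(X_2,Y_1)$ determines
\[
c_1=\big(f_2^\top(R_1+vc_1)-f_2^\top R_1\big)/(f_2^\top v),
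\]
and with it $R_1$, $\beta_1$ and $f_1^\top R_2$. In this case let $W_1=(1,v,X_1)$. If $f_2^\top v=0$, let $W_1$ consist of the label $0$, the feature $Y_1$, the linear map $p\mapsto p^\top R_2$ on $\ell$, and the two columns of $\alpha_2$ and of $\beta_2$ other than column $J$.

Separation is trivial in the first case. In the second case, $P(w_1|x_1,x_2)$ is $P(y_1|x_1)$ times an indicator that involves only $(x_2,w_1)$. The pmf $P(x_1,x_2)$ is uniform on the set defined by the three constraints below. Wherever $P(w_1|x_1,x_2)>0$, each of them reduces to conditions on one agent's letter and $w_1$.
\begin{itemize}
\item The last entry of $x_1$ equals $f_1^\top R_2$. Since $f_1\in\ell$, this is a condition on $(x_1,w_1)$.
\item The last entry of $x_2$ equals $f_2^\top R_1=f_2^\top(R_1+vc_1)$. This is a condition on $(x_2,w_1)$.
\item $\beta_1+\beta_2=\alpha_1\circ\alpha_2$. Column $J$ is a condition on $(x_2,w_1)$, and the other columns are conditions on $(x_1,w_1)$.
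\end{itemize}
Hence $P(x_1,x_2,w_1)$ factorizes, and $W_1$ is a separator.

\textit{Condition \eqref{eq:eta} with $\eta=2/3$.} Fix $x_1$. Then $X_2$ is in bijection with $(f_2,\alpha_2,R_2)$, whose three parts are independent under $P$. Draw two independent uniformly random ordered bases $(v',v'')$ and $(p',p'')$ of $\F_5^2$. Generate $v$ as $0$ with probability $1/25$, and otherwise as a random one of $v',v''$. If $f_1=0$, generate $\ell$ as the span of a random one of $p',p''$.

Given the bases, $X_2$ is equivalent to the following independent coordinates:
\begin{itemize}
\item $f_2^\top v'$ and $f_2^\top v''$;
\item the three columns of $\alpha_2$;
\item $p'^\top R_2$ and $p''^\top R_2$ if $f_1=0$, or the single coordinate $R_2$ if $f_1\ne0$.
\end{itemize}
When $f_1\ne0$, the letter $x_1$ already determines the map $p\mapsto p^\top R_2$ on $\ell$. So in both cases $W_1$ is a function of $x_1$, the auxiliary randomness, and a random set of coordinates that contains each coordinate with probability at most $2/3$. Data processing and \eqref{eq:shearer}, averaged over $x_1$, give \eqref{eq:eta}.

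\textit{Condition \eqref{eq:lam} with $\lambda=48/65$.} Let $r$ be an A-tilt, and write $X_2'=(\alpha_2,\beta_2,R_2)$. Under both $r$ and $P$, the vector $f_2$ is uniform and independent of $(X_1,X_2')$. For $f\in\F_5^2$, let
\[
\Gamma_f=\mathrm{KL}(r_{X_1|X_2',f^\top R_1}\|P_{X_1|X_2',f^\top R_1}|r),\qquad
\Delta_f=\mathrm{KL}(r_{f^\top R_1|X_2'}\|P_{f^\top R_1|X_2'}|r).
\]
By the chain rule, $\Gamma_0=\Gamma_f+\Delta_f$. If $f,f'$ are linearly independent, then $f^\top R_1$ and $f'^\top R_1$ are functions of $X_1$ that are independent given $X_2'$ under $P$. Hence $\Delta_f+\Delta_{f'}\le\Gamma_0$. Averaging over such pairs shows that the mean $\bar\Gamma$ of $\Gamma_f$ over $f\ne0$ is at least $\Gamma_0/2$. Therefore
\[
F_1(r)=\tfrac1{25}\Gamma_0+\tfrac{24}{25}\bar\Gamma\le\tfrac{26}{25}\bar\Gamma .
\]
For $f_2\ne0$, the event $f_2^\top v\ne0$ has probability $4/5$ independently of $X_1$, and on this event $W_1$ reveals $X_1$. So
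\[
F_1^{W_1}(r)\ge\tfrac45\cdot\tfrac{24}{25}\,\bar\Gamma\ge\tfrac{48}{65}F_1(r).
\]
Since $2/3<0.7<48/65$, Lemma~\ref{lm:exposed} follows.

\textit{The source $\Plock$.} Its support is connected through the letter with $f=0$. Let $W_1=(1,v,X_1)$ if $f^\top v\ne0$, and $W_1=(0,Y_1)$ otherwise. The proof of separation is the one above, with only the second constraint present. Given $x_1$, the only coordinates are $f^\top v'$ and $f^\top v''$, so \eqref{eq:eta} holds with $\eta=1/2$. The proof of \eqref{eq:lam} applies verbatim with $X_2'$ empty. Finally, $W_2=X_2=Y_2$ is a separator with $F_2^{W_2}=F_2$ and $F_1^{W_2}=0$. This proves Lemma~\ref{lm:lock}.

\section{The Codes Used in Theorem~\ref{thm:activator}}
\label{app:codes}
We follow \cite{CC}. If $|\F|$ is a square, there are smooth, projective, absolutely irreducible curves over $\F$ with genus $\mathsf{g}\to\infty$ and with $N$ rational points, where $N/\mathsf{g}\to\sqrt{|\F|}-1$ \cite{GS}. Choose $\F$ with $\sqrt{|\F|}-1>3/\gamma$, and put $n=\lfloor N/2\rfloor$. Then $\mathsf{g}\le\gamma n$ for large $N$. With $t=\lfloor(q+\gamma)n\rfloor$ and $k=\lfloor\gamma n\rfloor$, let
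\[
d=2\mathsf{g}-1+t+k<(q+4\gamma)n<n/2 .
\]
Choose distinct rational points $p_0,p_1,\dots,p_{n+k}$. Let $\mathcal{L}_d$ be the space of functions whose only possible pole is at $p_0$, with order at most $d$. Let $\mathcal{C}$ consist of the values of these functions at $p_1,\dots,p_n$.

Since $2d<n$, a function in $\mathcal{L}_{2d}$ is determined by its values at $p_1,\dots,p_n$. Let $\pi$ be a linear map on $\F^n$ that sends these values to the values at $p_{n+1},\dots,p_{n+k}$. Property 1 holds because $\mathcal{L}_{2d}$ contains $\mathcal{L}_d$ and all products of two of its elements. By the Riemann--Roch theorem, requiring a function in $\mathcal{L}_d$ to vanish at any $j\le t+k$ of the points $p_1,\dots,p_{n+k}$ lowers the dimension by exactly $j$, since $d-j\ge2\mathsf{g}-1$. Evaluation at those points is therefore onto, which gives property 2.

\end{document}
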